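# Exact Rates and Optimal Termination for Greedy Learning with Kernel Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost and the accuracy of the orthogonal greedy algorithm (OGA) in kernel regression both depend on when it is stopped. Xu, Lin, Fang, and Li (2016) stop after about $\sqrt{n/\log n}$ steps, obtain the rate $\sqrt{\log n/n}$, and suspect that this rate is nearly optimal. We determine the order, including logarithms, of the best worst-case risk that any termination rule can achieve. The worst case is over kernels, designs, and dimensions. We assume a bounded response and a bounded continuous kernel whose sections have $L^2$ norms bounded away from zero. Its eigenvalues are $O(j^{-a})$, which is no restriction when $a=1$.

For targets within $O(n^{-1/2})$ of a sample kernel expansion with bounded $l_1$ norm, the answer is $(\log n/n)^{(a+1)/(a+2)}$. In particular, $(n/\log n)^{1/3}$ steps give the rate $(\log n/n)^{2/3}$ in every dimension. For a ball of the reproducing kernel Hilbert space and $1\le a<3$, the answer is $(\log n/n)^{(a+1)/(a+3)}$. On each class a sequential rule attains the rate without knowing $a$, and the lower bound holds even for an oracle that knows the target. Thus OGA is polynomially better than every linear estimator on the first class, and polynomially worse than regularized least squares on the second when $1<a<3$. We also find the exact minimax rate of the first class.

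**Key words and phrases:** Early stopping; Greedy algorithms; Kernel methods; Lower bounds; Minimax rates; Sparse modeling.

## 1 Introduction

When a sample is very large, a kernel predictor that uses every observation is expensive to fit and to evaluate. Greedy methods choose a few observations and discard the other basis functions. Their value depends on how many must be chosen and on what this does to the prediction error.

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $f^*(x)=E(Y\mid X=x)$. The generalization error of a predictor $f$ is
$$\mathcal L(f)=\|f-f^*\|_{\rho_X}^2,$$
where the norm is that of $L^2(\rho_X)$ and $\rho_X$ is the law of $X$. For a nonnegative definite kernel $K$, the sections $K_{x_i}=K(x_i,\cdot)$ form the sample dependent kernel dictionary. OGA repeatedly adds the section most correlated with the residual and refits by least squares. This is also known as kernel matching pursuit with back-fitting (Vincent and Bengio (2002)).

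Barron et al. (2008) showed that OGA with a penalized choice of the number of steps attains the rate $\sqrt{\log n/n}$ for targets with bounded $l_1$ norm in a general dictionary. Xu et al. (2016) proposed the prediction-based termination rule (PTR), which takes $T\sqrt{n/\log n}$ steps, and stated the same rate for the kernel dictionary. After their Theorem 2, they conjectured that this rate is close to the best possible for such dictionaries. For an unstructured dictionary of $n$ functions it is indeed optimal (Tsybakov (2003)).

Later work found faster convergence under additional structure. Siegel and Xu (2022) and Li and Siegel (2024) bounded the approximation error of OGA by the entropy numbers of the convex hull of the dictionary. Karvonen and Santin (2026) applied this approach to noiseless greedy kernel quadrature. Entropy bounds for convex combinations of kernel sections go back to Smola et al. (2000). Stankewitz (2024) studied sequential stopping of OGA in sparse linear models. These results do not determine the best risk along the path of a noisy kernel OGA. In particular, a lower bound for that risk must exclude all stopping times at once.

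We determine this risk on two classes of targets: the $l_1$ class of Xu et al. (2016), and a ball in the reproducing kernel Hilbert space (RKHS). Under Conditions C1–C2 below, with eigenvalue exponent $a\ge1$, the orders are as follows.

| Target class | Number of steps | Worst-case risk of the best-terminated OGA |
|---|---|---|
| $l_1$ class, $a\ge1$ | $(n/\log n)^{1/(a+2)}$ | $(\log n/n)^{(a+1)/(a+2)}$ |
| RKHS ball, $1\le a<3$ | $(n/\log n)^{2/(a+3)}$ | $(\log n/n)^{(a+1)/(a+3)}$ |

Every bounded kernel satisfies the eigenvalue condition with $a=1$. The first row therefore disproves the conjecture for every continuous kernel with positive diagonal on a compact set. The second row shows that PTR and its rate are exactly optimal for OGA on a different class, the RKHS ball with $a=1$.

The upper bounds combine the recursion of Siegel and Xu (2022) with a spectral version of the volume argument of Li and Siegel (2024). The main construction is for the lower bound. We force OGA through a long chain of basis functions before it can fit the signal. Along the chain, each greedy choice records the largest of many noise variables in an imperceptible perturbation. The chain then amplifies all these perturbations together, by the mechanism of Kahan's (1966) triangular matrix. The path thus passes from underfitting to overfitting with no better point between them.

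Section 2 presents the termination rule and its optimality. Section 3 compares OGA with regularization methods, and Section 4 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Optimal Termination of OGA

### 2.1 The Framework

By rescaling, assume $|Y|\le1$ and $K(x,x)\le1$. The kernel is continuous on a compact set $\mathcal X\subset\mathbb R^p$, and $\|\cdot\|_K$ is the norm of its RKHS $\mathcal H_K$. Write $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_n$, and regard $y=(y_1,\dots,y_n)$ as a function of the observation index. Set
$$\|h\|_{l_1}=\inf\Big\{\sum_i|\theta_i|:\ h=\sum_i\theta_iK_{x_i}\Big\}.$$
Let $T_1$ denote truncation to $[-1,1]$, and let $D_z^*$ consist of the normalized sections $K_{x_i}/\|K_{x_i}\|_n$ with nonzero denominator.

**Algorithm 1 (OGA).** Start from $f_0=0$. For $k=1,2,\dots$:

- **a.** Choose $g_k\in D_z^*$ maximizing $|\langle y-f_{k-1},g\rangle_n|$.
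- **b.** Let $f_k$ be the least squares fit of $y$ on $V_k=\operatorname{span}\{g_1,\dots,g_k\}$.

The $k$-step prediction is $\hat f_k=T_1[f_k]$.

Ties are broken arbitrarily. If the maximum in step **a** is zero, the algorithm stalls and all later fits equal $f_{k-1}$.

### 2.2 Termination Strategy

Let $d_j\le1$ be the $\|\cdot\|_n$-distance from $g_j$ to $V_{j-1}$, where $V_0=\{0\}$. Put
$$A_k=\sum_{j=1}^kd_j^{-2},$$
with $A_k=\infty$ once the algorithm has stalled. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the matrix $n^{-1}(K(x_i,x_j))$, extended by zeros, and let $\kappa_n=1/\min_i\|K_{x_i}\|_n$.

**Proposition 1.** *For every sample, every $k\ge1$, and every $h\in\operatorname{span}D_z^*$,*
$$\|y-f_k\|_n^2\le\|y-h\|_n^2+\frac{4\|h\|_{l_1}^2}{A_k}.\tag{1}$$
*If $\kappa_n<\infty$, then*
$$\frac1{A_k}\le\frac{\kappa_n^2}{k}(\hat\lambda_1\cdots\hat\lambda_k)^{1/k}\le\frac{e\kappa_n^2}{k^2}.\tag{2}$$

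Inequality (1) is implicit in Siegel and Xu (2022). PTR rests on the bound $A_k\ge k$. Inequality (2) shows that nonnegative definiteness makes $A_k$ grow at least quadratically.

Since $A_k$ is observed, it can be balanced directly against the estimation error $k\log n/n$. For a fixed $T>0$ and $\mu\in\{1,1/2\}$, define
$$\tau_\mu=\min\Big\{k\ge1:\ kA_k^{\mu}\ge\frac{T^2n}{\log n}\Big\}.\tag{3}$$
We use $\mu=1$ for the $l_1$ class and $\mu=1/2$ for the RKHS ball.

The rule $\tau_1$ never exceeds $\lceil T\sqrt{n/\log n}\rceil$, so it stops no later than PTR, up to rounding. It also needs no extra matrix computation. The update in Algorithm 2 of Xu et al. (2016) already computes $1/(nd_j^2)$.

### 2.3 Convergence Rate

Fix $a\ge1$, $\Lambda\ge1$, $B\ge1$, and $0<\gamma\le1/3$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=E(K_X\otimes K_X)$ on $\mathcal H_K$. We use the following conditions.

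- **C1** $\|K_x\|_{\rho_X}\ge\gamma$ for every $x$ in the support of $\rho_X$.
- **C2** $\lambda_j\le\Lambda j^{-a}$ for all $j$.
- **C3** $E\min\{\|f^*-h\|_\infty^2:\ h\in\operatorname{span}D_z^*,\ \|h\|_{l_1}\le B\}\le B^2/n$.
- **C4** $\|f^*\|_K\le B$.

Condition C1 controls the normalization of the dictionary. Condition C2 always holds with $a=\Lambda=1$, because $\sum_j\lambda_j\le1$. Condition C3 is a mean-square version of the assumption in Theorem 2 of Xu et al. (2016).

A *problem* consists of a dimension, a domain, a kernel, and a law of $(X,Y)$, as in Section 2.1. Let $\mathcal P_1$ contain the problems satisfying C1, C2, and C3. Let $\mathcal P_{1/2}$ contain those satisfying C1, C2, and C4. For $\mu\in\{1,1/2\}$, put
$$s=\mu(a+1),\qquad k^*=\Big\lceil\Big(\frac n{\log n}\Big)^{1/(s+1)}\Big\rceil,\qquad\varepsilon_n=\Big(\frac{\log n}n\Big)^{s/(s+1)}.$$
Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change between occurrences. The constants and the threshold for $n$ depend only on $a,\Lambda,B,\gamma,T$, and not on $p$.

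**Theorem 1.** *Let $\mu\in\{1,1/2\}$ and $a\ge1$, and let $\hat k$ be either $k^*$ or $\tau_\mu$. For every problem in $\mathcal P_\mu$,*
$$E\mathcal L(\hat f_{\hat k})\le C\varepsilon_n\qquad\text{and}\qquad E\hat k\le Ck^*.$$

Rule (3) uses none of $a,\Lambda,B,\gamma$. It therefore attains the bound for all spectral exponents simultaneously.

**Corollary 1.** *Fix a problem with $K(x,x)>0$ on $\mathcal X$. Suppose, as in Theorem 2 of Xu et al. (2016), that for all large $n$ there is almost surely an $h\in\operatorname{span}D_z^*$ with $\|h\|_{l_1}\le B$ and $\|f^*-h\|_\infty\le Bn^{-1/2}$. Then OGA, stopped at $\lceil(n/\log n)^{1/3}\rceil$ or at $\tau_1$, has risk $O((\log n/n)^{2/3})$.*

**Proof.** The map $x\mapsto\|K_x\|_{\rho_X}$ is continuous. It is positive on the compact support of $\rho_X$, because $K_x$ is positive near $x$. Hence C1 holds for some $\gamma$, and Theorem 1 applies with $a=\mu=1$. ∎

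**Remark 1.** The corollary also holds if the $l_1$ norm is measured in the normalized dictionary. By Lemma 2 in the Appendix, the two norms differ by a factor of at most $2/\gamma$, except with exponentially small probability.

### 2.4 Optimality among All Termination Rules

The next theorem is the main result. It bounds the whole OGA path from below, so it covers information criteria, cross-validation, and oracle choices of $k$.

**Theorem 2.** *Suppose that $\mu=1$ and $a\ge1$, or that $\mu=1/2$ and $1\le a<3$. For each large $n$ there is a problem in $\mathcal P_\mu$ such that, as $n\to\infty$,*
$$P\Big\{\min_{k\ge0}\mathcal L(\hat f_k)\ge c\,\varepsilon_n\Big\}\to1.$$
*Consequently,*
$$\sup_{\mathcal P_\mu}E\min_{k\ge0}\mathcal L(\hat f_k)\ \asymp\ \sup_{\mathcal P_\mu}E\mathcal L(\hat f_{\tau_\mu})\ \asymp\ \varepsilon_n.$$

In the upper bound, the factor $\log n$ comes from covering and union bounds. Theorem 2 shows that OGA really pays this factor. The target in the construction is a combination of only two kernel sections, so the difficulty comes from the greedy search and not from the complexity of $f^*$.

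## 3 Comparison with Regularization Methods

### 3.1 Linear Estimators and Sparse Predictors

An estimator is *linear* if it has the form $\hat f(x)=\sum_iw_i(x)y_i$. The weights may depend on $K$, $\rho_X$, and $x_1,\dots,x_n$. Regularized least squares (RLS), kernel gradient descent, and Nyström regression are linear when their tuning does not use the responses.

**Theorem 3.** *Let $a\ge1$.*

*(i) Every linear estimator satisfies $\sup_{\mathcal P_1}E\mathcal L(\hat f)\ge cn^{-a/(a+1)}$.*

*(ii) For $1\le k\le n^{1/(a+1)}$, there is a problem in $\mathcal P_1$ on which every combination of at most $k$ sample sections, truncated or not, has error at least $ck^{-(a+1)}$.*

By (i), OGA is polynomially better than every linear estimator on $\mathcal P_1$. By (ii), no choice of $o(k^*)$ sample sections attains the risk of Theorem 1 on that class.

The comparison reverses on the RKHS ball. For $a>1$, RLS has error of order $n^{-a/(a+1)}$ in probability, up to at most a logarithmic factor (Caponnetto and De Vito (2007)). Since
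$$\frac{a+1}{a+3}<\frac a{a+1}\qquad(a>1),$$
Theorem 2 shows that OGA loses a power of $n$ when $1<a<3$, however it is terminated.

### 3.2 The Minimax Rate

**Theorem 4.** *For every $a\ge1$, with the infimum taken over all estimators,*
$$\inf_{\hat f}\sup_{\mathcal P_1}E\mathcal L(\hat f)\asymp(\log n)^{1/(a+2)}\,n^{-(a+1)/(a+2)}.$$
*The rate is attained by truncating the least squares fit over $\{h:\|h\|_{l_1}\le B\}$.*

On $\mathcal P_1$, the best-terminated OGA therefore has the optimal power of $n$ and misses the minimax rate by a factor of exact order $(\log n)^{a/(a+2)}$. With no spectral assumption, the minimax rate is $n^{-2/3}(\log n)^{1/3}$.

## 4 Concluding Remarks

The square-root termination rule is exactly right for OGA on an RKHS ball when nothing is known about the spectrum. Under the $l_1$ condition for which it was proposed, a cube-root number of steps suffices and gives a faster rate. Rule (3) also exploits faster spectral decay automatically, and no rule improves its worst-case order in the ranges of Theorem 2.

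The lower bounds are worst-case statements. They use an affine kernel and discrete designs whose dimension grows with $n$. They do not say that OGA behaves this badly for, say, a Gaussian kernel in a fixed dimension. For the RKHS ball with $a\ge3$ we prove only the upper bound. There the construction would require design points too rare to be sampled reliably, and we have not determined the exact rate.

## Appendix: Proofs of the Theoretical Results

We begin with three lemmas, all based on standard arguments. Write $\xi_i=y_i-f^*(x_i)$ and $\Sigma_n=n^{-1}\sum_iK_{x_i}\otimes K_{x_i}$. The nonzero eigenvalues of $\Sigma_n$ are the nonzero $\hat\lambda_j$, and $\|g\|_n^2=\langle g,\Sigma_ng\rangle_K$. Unmarked norms of vectors and matrices are Euclidean and operator norms.

**Lemma 1.** *There is a random variable $U\ge0$ with $EU\le C/n$ such that, for every $k\ge1$ and every combination $f$ of at most $k$ sample sections,*
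$$\mathcal L(T_1[f])\le2\big(\|y-f\|_n^2-\|y-f^*\|_n^2\big)+\frac{Ck\log n}n+U.$$

**Proof.** Let $\ell_f(x,y)=(T_1[f](x)-y)^2-(f^*(x)-y)^2$, so that $|\ell_f|\le4$. Consider a fixed vector space of dimension at most $k$, and the empirical mean $P'$ of $n'\in[n/2,n]$ independent observations. Theorem 11.4 of Györfi et al. (2002), with the covering bounds of their Theorems 9.4 and 9.5, gives for $t>0$
$$P\{\exists f:\ \mathcal L(T_1[f])>2P'\ell_f+t+1/n\}\le n^{Ck}e^{-cnt}.$$

For an index set $I$ of size $k\le n/2$, condition on the observations in $I$. Apply the bound to $\operatorname{span}\{K_{x_i}:i\in I\}$ and the remaining observations. Replacing $P'\ell_f$ by the full sample mean changes it by at most $8k/n$.

Take $t=C'k\log n/n+u$ with $C'$ large. Summing over the at most $n^k$ sets $I$, and then over $k$, leaves a failure probability of at most $e^{-cnu}$. Integration in $u$ gives $U$. For $k>n/2$ the bound is trivial. Finally, truncation does not increase the training error. ∎

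**Lemma 2.** *Under C1 and C2, the event $G=\{\kappa_n\le2/\gamma\}$ has probability at least $1-ne^{-cn}$, and $E\hat\lambda_j\le Cj^{-a}$.*

**Proof.** Given $x_i$, the variables $K(x_i,x_j)^2$, $j\ne i$, are independent, lie in $[0,1]$, and have mean at least $\gamma^2$. Hoeffding's inequality and a union bound give the first claim.

For $a=1$, the bound $\operatorname{tr}\Sigma_n\le1$ gives $\hat\lambda_j\le1/j$. For $a>1$, let $\Pi$ project onto the first $\lfloor j/2\rfloor$ eigenvectors of $\Sigma$. By Ky Fan's principle,
$$(j/2)\hat\lambda_j\le\sum_{i>\lfloor j/2\rfloor}\hat\lambda_i\le\operatorname{tr}\{(I-\Pi)\Sigma_n\}.$$
The right side has expectation $\sum_{i>\lfloor j/2\rfloor}\lambda_i\le Cj^{1-a}$. ∎

**Lemma 3.** *Let $K(x,x')=(1+x^Tx')/2$ on the unit ball of $\mathbb R^p$, and suppose $\rho_X(\{0\})\ge1/2$.*

*(i) C1 holds.*

*(ii) $K_0\equiv1/2$, $v^Tx=2(K_v-K_0)(x)$, and $\|u+v^Tx\|_K^2\le2(u^2+\|v\|^2)$.*

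*(iii) $\lambda_j=0$ for $j>p+1$. If deleting $d$ coordinates from $E(XX^T)$ leaves a matrix of norm at most $t$, then $\lambda_{d+2}\le t$.*

**Proof.** We have $\|K_x\|_{\rho_X}^2\ge K(x,0)^2/2=1/8\ge\gamma^2$. The rest follows from the feature map $x\mapsto(1,x)/\sqrt2$ and eigenvalue interlacing. ∎

### Proof of Proposition 1

Let $r_j=y-f_j$ and $R_j=\|r_j\|_n^2-\|y-h\|_n^2$. Since $r_{j-1}$ is orthogonal to $f_{j-1}$,
$$\langle r_{j-1},h\rangle_n=\|r_{j-1}\|_n^2-\langle r_{j-1},y-h\rangle_n\ge R_{j-1}/2.$$
As $\|K_{x_i}\|_n\le1$, this gives
$$R_{j-1}\le2\|h\|_{l_1}\max_{g\in D_z^*}|\langle r_{j-1},g\rangle_n|.$$

We may assume $R_k>0$. Then no stall has occurred, and $R_{j-1}-R_j=\langle r_{j-1},g_j\rangle_n^2/d_j^2$. Therefore
$$\frac1{R_j}-\frac1{R_{j-1}}\ge\frac{R_{j-1}-R_j}{R_{j-1}^2}\ge\frac1{4\|h\|_{l_1}^2d_j^2}.$$
Summation proves (1).

For (2), assume no stall and take an $\mathcal H_K$-orthonormal basis $u_1,\dots,u_k$ of $V_k$. A change of basis gives
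$$\prod_{j\le k}d_j^2=\det(\langle g_i,g_j\rangle_n)=\det(\langle g_i,g_j\rangle_K)\,\det(\langle u_i,\Sigma_nu_j\rangle_K).$$
The first factor on the right is at most $\kappa_n^{2k}$, by Hadamard's inequality. The second is at most $\hat\lambda_1\cdots\hat\lambda_k$, by interlacing. The arithmetic–geometric mean inequality gives the first bound in (2). The second follows from $\hat\lambda_j\le1/j$ and $k!\ge(k/e)^k$. ∎

### Proof of Theorem 1

By (2), Hölder's inequality, and Lemma 2,
$$E[A_k^{-1};G]\le\frac Ck\prod_{j\le k}(E\hat\lambda_j)^{1/k}\le Ck^{-(a+1)}.$$
In particular, $E[A_{k^*}^{-1};G]\le C\varepsilon_n^{1/\mu}$.

Write $\tau=\tau_\mu$. If $\tau>k^*$, then $(\tau-1)A_{k^*}^\mu\le(\tau-1)A_{\tau-1}^\mu<T^2n/\log n$. Hence, in all cases,
$$\tau\le k^*+1+\frac{T^2n}{\log n}A_{k^*}^{-\mu},\qquad A_\tau^{-1}\le\Big(\frac{\tau\log n}{T^2n}\Big)^{1/\mu}.$$
Since $k^*\log n/n\asymp\varepsilon_n$, the first inequality gives $E[\tau^{1/\mu};G]\le C(k^*)^{1/\mu}$. Thus both choices of $\hat k$ satisfy
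$$E[\hat k;G]\le Ck^*,\qquad E[A_{\hat k}^{-1};G]\le C\varepsilon_n^{1/\mu}.$$
The event $G^c$ is negligible, because $\hat k\le Cn$ and $\mathcal L\le4$.

Let $h$ depend only on the design, with $\|h\|_{l_1}\le H$ for a nonrandom $H$. Given the design, $\|y-h\|_n^2-\|y-f^*\|_n^2$ has mean $\|f^*-h\|_n^2$. Lemma 1 and (1) now give
$$E\mathcal L(\hat f_{\hat k})\le C\big\{E\|f^*-h\|_n^2+H^2\varepsilon_n^{1/\mu}+\varepsilon_n\big\}.\tag{4}$$

For $\mu=1$, take the minimizer in C3 and $H=B$.

For $\mu=1/2$, take $h=(\Sigma_n+\varepsilon_nI)^{-1}\Sigma_nf^*$. The spectral theorem gives $\|f^*-h\|_n\le B\sqrt{\varepsilon_n}/2$. Also $h=\varepsilon_n^{-1}\Sigma_n(f^*-h)$, so
$$\|h\|_{l_1}\le\varepsilon_n^{-1}\|f^*-h\|_n\le B/(2\sqrt{\varepsilon_n}).$$
In both cases (4) is at most $C\varepsilon_n$. ∎

### Proof of Theorem 2

All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over coordinates, support points, and steps.

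**Step 1: The problem.** Let $m=\lfloor c_0(n/\log n)^{1/(s+1)}\rfloor$, where $c_0$ is a small constant. The hypotheses give $a<s+1$. We can therefore fix $\beta>0$ so that $N=\lceil n^\beta\rceil$ satisfies
$$N^{5a}\Big(\frac{m^a}n+\frac1m\Big)\log^2n\to0.\tag{5}$$
Define
$$J=m+\lceil40\log n\rceil,\qquad\sigma=\tfrac14(8m)^{-a/2},\qquad\sigma'=\sigma N^{-a},\qquad\zeta=\frac1{2\sqrt J},$$
$$\Delta=50\sqrt{\frac{\log n}n},\qquad b=\sqrt{10\sigma\zeta},\qquad w=\frac{10\Delta}{b\zeta},\qquad\eta_j=\frac{N^{1+a}}{\sqrt m}\Big(\frac23\Big)^{J-j}.$$
Also put $p=1+J+mN$, $q=N(\log n)^2/n$, and $\delta=q/\sigma^2$. By (5),
$$N^2\delta\to0,\quad pq=O(N\delta),\quad N=o(\sqrt m),\quad N\Delta=o(\sigma'),\quad\eta_{m+1}\le n^{-16}.\tag{6}$$
In particular, $1/\sigma\le1/\sigma'\le\sqrt n$ and $\sqrt p\,\Delta\to0$.

Use the kernel of Lemma 3 in $\mathbb R^p$. The standard basis consists of a *signal* vector $e_0$, *chain* vectors $e_1,\dots,e_J$, and *reservoir* vectors $e_{jr}$ for $j\le m$ and $r\le N$. Write $x^{(l)}$ for coordinate $l$ of $x$. Put $v_0=0$ and $v_j=e_j+be_0$ for $j\ge1$. The law $\rho_X$ has the following support points.

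- The *signal point* $-be_0/4$ has mass $1/5$.
- The *chain anchors* $\pm e_j/4$ have mass $8\sigma^2$ each.
- The *reservoir anchors* $\pm e_{jr}/4$ have mass $8\sigma'^2$ each.
- The *probes* have mass $(\log n)^2/n$ each. At level $j\le m$ they are $\frac12(v_j-\frac32v_{j-1}+\eta_je_{jr})$, $r\le N$. At level $m<j\le J$ there is one probe, $\frac12(v_j-\frac32v_{j-1})$.
- The origin has the remaining mass, which exceeds $1/2$.

All these points lie in the unit ball. Let
$$f^*(x)=\tfrac14+wx^{(0)},\qquad Y=f^*(X)+\xi,$$
where $\xi=\pm1/4$ with equal probabilities, independently of $X$. On the support, $|wx^{(0)}|\le5\Delta/\zeta\to0$. Thus $|f^*|\le1/2$ there, and $|Y|\le1$.

Lemma 3 gives C1. It also gives
$$\lambda_2=o(1),\qquad\lambda_3\le2\sigma^2\le(J+2)^{-a},\qquad\lambda_{J+3}\le2\sigma'^2\le(p+1)^{-a},$$
so C2 holds.

Except with exponentially small probability, the origin and the signal point are both sampled. In that case
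$$\|f^*\|_{l_1}\le\tfrac12+16w/b\le\tfrac12+C\Delta m^{(a+2)/2}.$$
Moreover,
$$\|f^*\|_K^2\le\tfrac18+2w^2\le\tfrac18+C\Delta^2m^{(a+3)/2}.$$
For small $c_0$, the first bound gives C3 when $\mu=1$, and the second gives C4 when $\mu=1/2$.

**Step 2: A typical sample.** For $l\ne0$, let $n_l$ count the observations at the two anchors of coordinate $l$. Put $\hat\sigma_l^2=n_l/(16n)$ and $\psi_l(x)=x^{(l)}/\hat\sigma_l$. Let $\hat\sigma_0$ be the empirical standard deviation of $x^{(0)}$, and let $\psi_0$ be the empirically centered version of $x^{(0)}/\hat\sigma_0$. Bars denote sample means. Set $\nu_l=\langle\xi,\psi_l-\bar\psi_l\rangle_n$.

The following properties hold with probability tending to one.

- **(a)** Each support point has empirical mass $1+o(1)$ times its true mass.
- **(b)** For each $l\ne0$, the two anchor counts differ by at most $2\sqrt{n_l\log n}$.
- **(c)** $|\bar\xi|\le\Delta$, $\max_l|\nu_l|\le\Delta/50$, and $\max_r\nu_{jr}\ge c_1\Delta$ for every $j\le m$, where $c_1=\sqrt\beta/400$.

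Property (a) follows from Chernoff's bound, since all expected counts are at least $(\log n)^2$. Property (b) follows from Hoeffding's inequality. By (a), $\hat\sigma_l$ is $1+o(1)$ times $b/10$, $\sigma$, or $\sigma'$, according as $l$ is the signal, a chain, or a reservoir coordinate. In particular, $\psi_0=O(1)$ on the support.

For (c), condition on the design. The anchors contribute $Z_l/(4\sqrt n)$ to $\langle\xi,\psi_l\rangle_n$, where the $Z_l$, $l\ne0$, are independent standardized sums of $n_l$ random signs. The probes contribute a sub-Gaussian variable with variance proxy $O(\delta/n)$. Also $\bar\psi_l=o(1)$, as shown just below. Hoeffding's inequality therefore gives, simultaneously,
$$\nu_l=Z_l/(4\sqrt n)+o(\Delta),\qquad|Z_l|\le2\sqrt{\log n},$$
together with the bounds on $\bar\xi$ and $\nu_0$.

Every $n_l$ exceeds a fixed positive power of $n$. Binomial tails at points $o(n_l^{1/6})$ are asymptotic to normal tails (Feller (1968), Section VII.6). Hence $P(Z_l\ge\sqrt{\log N})\ge N^{-2/3}$. The probability that some level $j\le m$ has no reservoir coordinate with such a $Z_l$ is at most $m\exp(-N^{1/3})\to0$. This proves (c).

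Fix a sample satisfying (a)–(c). The rest of the proof is deterministic.

Write the empirical covariance matrix of the $\psi_l$ as $I+F$. Each probe level has empirical mass $O(q)$. For $l\ne0$, the anchors contribute $O(\sqrt{\log n/n})$ to $\bar\psi_l$, and the probes contribute $O(q/\sigma)$. Thus $\bar\psi_l=O(\sqrt q)$. The same argument gives $F_{0l}=O(\sqrt q)$, since $\psi_0$ is bounded and is constant on the anchors. Also $F_{00}=0$. For $l,l'\ne0$, we have $F_{ll'}=O(q)$, apart from a probe contribution $O(\delta)$ when $l,l'$ are equal or adjacent chain indices.

It follows that $\|F\|=O(\sqrt{N\delta})$. By (6), every $\theta$ with $\|\theta\|=O(\sqrt p\,\Delta)$ satisfies
$$\|F\theta\|=o(\sqrt m\,\Delta),\qquad(F\theta)_{jr}=o(\Delta),\qquad|(F\theta)_i|\le C\delta\sum_{|i'-i|\le1}|\theta_{i'}|+o(\Delta),\tag{7}$$
where $i$ and $i'$ are chain indices.

Let $f$ be the least squares fit on any space of affine functions containing the constants. Write
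$$f-f^*=\text{constant}+\sum_l\theta_l\psi_l,\qquad\omega_l=\langle y-f,\psi_l\rangle_n.$$
Then
$$\omega=\nu-\theta-F\theta,\qquad\|\theta\|+\|\omega\|+\|f-f^*\|_n=O(\sqrt p\,\Delta).\tag{8}$$
The identity follows by taking empirical covariances. For the bound, note that $f-\bar y$ is a projection of $y$ onto a subspace of the span of the centered $\psi_l$. Its norm is thus at most $w\hat\sigma_0+2\|\nu\|$, and $w\hat\sigma_0=(1+o(1))\Delta/\zeta$.

Define the linear functional
$$\chi(x)=\langle y-f,\ x^T(\cdot)\rangle_n=\sum_lx^{(l)}\hat\sigma_l\omega_l.$$
It satisfies $|\chi(x)|\le\|x\|$. From the fit $f$, OGA next selects a support point maximizing the score $|\chi(x)|/\|1+x^T(\cdot)\|_n$. Every denominator is $1+o(1)$.

**Step 3: The first selected point is the origin.** Its initial score is $\bar y=1/4+o(1)$. For another support point $x$, let $M_x=1+o(1)$ and $S_x=o(1)$ be the empirical mean and standard deviation of $1+x^T(\cdot)$. Its initial score is
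$$\frac{|\bar yM_x+\chi(x)|}{(M_x^2+S_x^2)^{1/2}},$$
where $\chi$ is computed for $f=\bar y$.

For this fit, (7) and (8) give $\omega_0=(1+o(1))\Delta/\zeta$ and $|\omega_l|\le\Delta$ for $l\ne0$. At the signal point, $\chi(x)$ is negative and $o(1)$, so the score is below $\bar y$. At every anchor and probe, $S_x\ge c\sigma'$ and $|\chi(x)|\le C\Delta S_x=o(S_x^2)$. These scores are also below $\bar y$.

**Step 4: OGA follows the chain.** We show by induction that the next $J$ selections are probes of levels $1,\dots,J$, in that order. We also show that the index $r_i$ selected at level $i\le m$ satisfies
$$\nu_{ir_i}\ge c_1\Delta/2.\tag{9}$$

Suppose this holds through level $j$, where $0\le j\le J$. Since $\eta_i=\frac32\eta_{i-1}$, the selected probes span the same space as
$$z_i=v_i+\eta_i\sum_{i'\le\min(i,m)}e_{i'r_{i'}},\qquad1\le i\le j.$$
Indeed, the probe at level $i$ is $\frac12(z_i-\frac32z_{i-1})$, with $z_0=0$. The fit is therefore a constant plus $\sum_{i\le j}t_iz_i^T(\cdot)$, and $\chi(z_i)=0$ for $i\le j$. Its error coordinates are
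$$\theta_i=\hat\sigma_it_i\quad(1\le i\le j),\qquad\theta_0=b\hat\sigma_0\sum_{i\le j}t_i-w\hat\sigma_0,$$
$$\theta_l=\hat\sigma_l\Big\{\sum_{m<i\le j}t_i\eta_i+O(n^{-15})\Big\}\quad\text{for selected reservoir indices }l.\tag{10}$$
All other coordinates vanish. The remainder in (10) uses $|t_i|\le\sqrt n$ and $\eta_m\le n^{-16}$.

Put $D=\chi(be_0)/\sigma$. If $j\le m$, put $W=0$. If $j>m$, put
$$W=\frac{\eta_j}{\sigma}\,\chi\Big(\sum_{i\le m}e_{ir_i}\Big).$$
Here $D$ measures the unfitted signal and $W$ the amplified noise. The equations $\chi(z_i)=0$ become
$$\frac{\hat\sigma_i}\sigma\omega_i=-D-(2/3)^{j-i}W+O(n^{-14}),\qquad1\le i\le j.\tag{11}$$

*The signal remains unfitted.* We have $D=(1+o(1))\zeta\omega_0$. Hence (8) and the case $i=j$ of (11) give $|W|=O(\sqrt p\,\Delta)=o(J\Delta)$. Summing the chain coordinates of (8), and using (7), (11), and (c), gives
$$\sum_{1\le i\le j}|\theta_i|\le(1+o(1))J(|D|+\Delta/50).$$
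The signal coordinate of (8) gives
$$|D-\Delta|\le(1+o(1))\zeta^2\sum_{1\le i\le j}|\theta_i|+o(\Delta).$$
Since $J\zeta^2=1/4$, these two bounds imply
$$3\Delta/4\le D\le3\Delta/2.\tag{12}$$

Let $\Omega=\Delta+|W|$. Taking a maximum in place of the sum shows that all chain coordinates of $\theta$ are $O(\Omega)$. So (7), (8), and (11) give
$$\theta_i=\nu_i+D+(2/3)^{j-i}W+o(\Omega)\quad(1\le i\le j),\qquad\omega_i=\nu_i+o(\Omega)\quad(j<i\le J).\tag{13}$$

*The amplified noise is nonnegative.* Suppose $j>m$. Let $u$ be the unit vector supported on the $m$ selected reservoir coordinates, with positive entries proportional to $\hat\sigma_l$. Then $W$ has the sign of $u^T\omega$. By (9) and (10),
$$u^T\nu\ge c\sqrt m\,\Delta,\qquad u^T\theta=\sum_{m<i\le j}\alpha_i\theta_i+O(n^{-14}),\tag{14}$$
where $\alpha_i=(1+o(1))N(2/3)^{J-i}$.

If $W<0$, then (13) and $\sum_{i\le j}\alpha_i\le4\alpha_j$ give
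$$u^T\theta\le C\alpha_j\Delta+(1-o(1))\alpha_jW+O(n^{-14})\le CN\Delta.$$
By (6)–(8), it follows that $u^T\omega\ge c\sqrt m\,\Delta-CN\Delta-o(\sqrt m\,\Delta)>0$. This is a contradiction. Thus $W\ge0$.

*The next level wins.* Suppose $j<J$. Up to errors $o(\Omega)$, the values of $2\chi(x)/\sigma$ obey the following bounds.

| Support point $x$ | Bound on $2\chi(x)/\sigma$ |
|---|---|
| Probe of level $j+1$ | at least $D+\frac32W-\Delta/50$ |
| Probe of a higher level | absolute value at most $D/2+\Delta/20$ |
| Chain anchor | absolute value at most $(D+W)/2$ |
| Signal point | absolute value $D/2$ |
| Origin, probe of level at most $j$, or reservoir anchor | $0$ |

The first four rows follow from (11)–(13) and (c). A probe of level at most $j$ lies within $n^{-16}$ of a selected probe, at which $\chi$ vanishes. For a reservoir coordinate, (10) gives $|\theta_l|\le2\|\theta\|/\sqrt m+o(\Delta)=O(\sqrt N\Delta)$. Its anchors therefore have $|\chi(x)|/\sigma=O(N^{1/2-a}\Delta)=o(\Delta)$.

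By (12) and $W\ge0$, the first row exceeds all others by at least $c\Omega$. So a probe of level $j+1$ is selected.

It remains to verify (9) when $j+1\le m$. Write the competing probes as $x^\circ+\eta_{j+1}e_{j+1,r}/2$. Their score numerators are positive and equal
$$\chi(x^\circ)+\tfrac12\eta_{j+1}\sigma'\{\nu_{j+1,r}+o(\Delta)\}.$$
Their denominators are $\|1+x^{\circ T}(\cdot)\|_n+O(\eta_{j+1}\sigma')$. Since $\chi(x^\circ)=O(\sigma\Delta)=o(\Delta)$, each score equals a number independent of $r$ plus
$$\tfrac12\eta_{j+1}\sigma'\{\nu_{j+1,r}+o(\Delta)\}.$$
The selected index thus maximizes $\nu_{j+1,r}$ up to $o(\Delta)$. Property (c) gives (9), which completes the induction.

**Step 5: Every iterate has large error.** Let $f=f_k$. If $1\le k\le J+1$, then (12) gives
$$\langle f^*-f,\psi_0\rangle_n=\omega_0-\nu_0\ge c\sqrt m\,\Delta.$$

If $k>J+1$, the fitted space still contains the constants and $z_J^T(\cdot)$. So (8) holds, and $\chi(z_J)=0$ reads
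$$\hat\sigma_J\omega_J+b\hat\sigma_0\omega_0+(1+o(1))N\sigma\,u^T\omega=0.$$
Consequently $|u^T\omega|\le C\|\omega\|/N=o(\sqrt m\,\Delta)$. With $\varphi=\sum_lu_l(\psi_l-\bar\psi_l)$, (14) gives
$$\langle f-f^*,\varphi\rangle_n=u^T\nu-u^T\omega\ge c\sqrt m\,\Delta.$$

In either case we have a test function $\phi\in\{-\psi_0,\varphi\}$ such that
$$\langle f-f^*,\phi\rangle_n\ge c\sqrt m\,\Delta,\qquad\|\phi\|_n\le2,\qquad\max_i|\phi(x_i)|\le\frac C{\sqrt m\,\sigma'}.$$
Since $|f^*|\le1/2$ on the support, $|f-T_1[f]|\le2(f-f^*)^2$ there. By (8) and (6), truncation changes this inner product by at most
$$\frac{Cp\Delta^2}{\sqrt m\,\sigma'}\le C\sqrt m\,\Delta\cdot\frac{N\Delta}{\sigma'}=o(\sqrt m\,\Delta).$$
The Cauchy–Schwarz inequality and (a) now give
$$\mathcal L(\hat f_k)\ge\tfrac12\|\hat f_k-f^*\|_n^2\ge cm\Delta^2\ge c\varepsilon_n\qquad(k\ge1).$$
For $k=0$ the error is bounded below by a constant. This proves the first assertion. The second follows from it and Theorem 1. ∎

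### Proof of Theorem 3

Use the kernel of Lemma 3 in $\mathbb R^m$, where $m\le2n^{1/(a+1)}$. Give each basis vector $e_j$ mass $\pi=(m+1)^{-a}/2$, and give the origin the rest. Let $Y\in\{-1,1\}$ have conditional mean $f^*$.

Conditions C1 and C2 hold by Lemma 3. All support points are sampled with probability at least $1-1/n$. Hence C3 holds for every $f^*(x)=v^Tx$ with $\sum_j|v_j|\le1/4$.

(i) We use the classical argument against linear estimation on $l_1$ bodies; see Donoho and Johnstone (1998). Take $m=\lceil n^{1/(a+1)}\rceil$. Let $n_j$ count the observations at $e_j$, and put $t_j=\sum_{i:x_i=e_j}w_i(e_j)$.

Under $f^*=x^{(j)}/4$, the bias gives risk at least $\pi E(1-t_j)^2/16$. Under $f^*=0$, the variance gives risk at least $\pi\sum_jE(t_j^2/n_j)$, with $0/0=0$. Twice the maximal risk is therefore at least
$$\frac\pi m\sum_jE\Big\{\frac{(1-t_j)^2}{16}+\frac{mt_j^2}{n_j}\Big\}.$$
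With probability at least $1/2$, $n_j\le2n\pi\le Cm$, and then the expression in braces is at least $c$. The maximal risk is thus at least $c\pi\asymp n^{-a/(a+1)}$.

(ii) Take $m=2k$ and $f^*=\sum_jx^{(j)}/(4m)$. A combination of at most $k$ sample sections has one common value at the origin and at $k$ or more of the $e_j$. The same holds for its truncation. The values of $f^*$ at these points are $0$ and $1/(4m)$. The error is therefore at least $ck\pi/m^2\ge ck^{-(a+1)}$. ∎

### Proof of Theorem 4

Let $m=\lceil(n\log n)^{1/(a+2)}\rceil$. The claimed rate has order $m/n$.

*Upper bound.* Let $\tilde f$ be the constrained least squares fit, let $h$ be the minimizer in C3, and put $g=\tilde f-h$. Both $\|g\|_{l_1}$ and $\|g\|_K$ are at most $2B$. The optimality of $\tilde f$ gives
$$\|g\|_n^2\le2\langle\xi+f^*-h,g\rangle_n.$$
Let $\Pi$ project onto the first $m$ eigenvectors of $\mathbf K=(K(x_i,x_j))$. Splitting $\xi$ by $\Pi$ yields
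$$\|g\|_n^2\le8\|\Pi\xi\|_n^2+8\|f^*-h\|_n^2+8B\max_i|\langle(I-\Pi)\xi,K_{x_i}\rangle_n|.$$

Given the design, the $\xi_i$ are independent, centered, and sub-Gaussian with variance proxy one. Hence $E\|\Pi\xi\|_n^2\le m/n$. Since $\mathbf K(I-\Pi)\mathbf K\preceq n\hat\lambda_{m+1}\mathbf K$, the maximum has conditional mean at most $\{2\hat\lambda_{m+1}\log(2n)/n\}^{1/2}$. By Lemma 2,
$$E\|g\|_n^2\le C\Big\{\frac mn+\sqrt{\frac{m^{-a}\log n}n}\Big\}\le\frac{Cm}n.$$

Lemma 3.6 of Rudi, Canas, and Rosasco (2013) states that $\Sigma+tI\preceq2(\Sigma_n+tI)$ with probability at least $1-\delta$ whenever $9n^{-1}\log(n/\delta)\le t\le\|\Sigma\|$. Take $\delta=1/n$ and $t=18\log n/n$. This is allowed because C1 implies $\|\Sigma\|\ge\gamma^2$. On that event,
$$\|g\|_{\rho_X}^2\le2\|g\|_n^2+4B^2t.$$
Together with C3 and $\mathcal L(T_1[\tilde f])\le4$, this gives $E\mathcal L(T_1[\tilde f])\le Cm/n$.

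*Lower bound.* Let $N=m^2$ and $S=\lfloor c_2m/\log m\rfloor$, with $c_2$ small. There is an $m\times N$ matrix $V$ with entries $\pm m^{-1/2}$ such that
$$\frac N{4m}I\preceq VV^T\preceq\frac{4N}mI,\qquad\tfrac12\|\theta\|^2\le\|V\theta\|^2\le2\|\theta\|^2\quad\text{for all $2S$-sparse }\theta.$$
Independent random signs have both properties with probability tending to one, by Theorem 5.39 of Vershynin (2012) and Theorem 5.2 of Baraniuk et al. (2008).

Use the kernel of Lemma 3. Spread mass $\pi=m(m+1)^{-a}/4$ uniformly over the columns of $V$, and put the rest at the origin. Then C1 and C2 hold. Each column has expected count of order $m/\log n$, so all support points are sampled with probability at least $1-1/n$.

The Varshamov–Gilbert bound (Massart (2007), Lemma 4.10) gives a family of $S$-element subsets $I\subset\{1,\dots,N\}$ with two properties. Their pairwise symmetric differences have size at least $S/2$, and the logarithm of their number is at least $cS\log(N/S)\ge cm$. For a constant $0<t\le1/4$, set
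$$f_I(x)=\frac tS(V\mathbf 1_I)^Tx,$$
and let $Y\in\{-1,1\}$ have conditional mean $f_I$. By Lemma 3(ii), each $f_I$ satisfies C3. For $I\ne I'$,
$$\|f_I-f_{I'}\|_{\rho_X}^2=\frac{\pi t^2}{NS^2}\|V^TV(\mathbf 1_I-\mathbf 1_{I'})\|^2\asymp\frac{t^2}{m^aS}\asymp\frac{t^2m}n.$$
Since $|f_I|\le1/4$, the Kullback–Leibler divergence between any two of the sample laws is at most $Ct^2m$. For small enough $t$, Fano's inequality gives a minimax risk of at least $cm/n$. ∎
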